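\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{An elementary existence proof for the optimal density control of particle swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sinigaglia, Manzoni and Braghin on the existence of an optimal boundary actuation for a swarm of particles. The density of the swarm solves an advection-diffusion equation on the unit square, with constant positive diffusion and no-flux boundary conditions. The controls generate the velocity field and obey box constraints, and the initial and target densities are square integrable. The proof rests on one inequality for the cosine coefficients of the heat equation. This inequality turns the state equation into a contraction, and it shows that weakly convergent admissible controls produce densities that converge in $L^2$, uniformly in time. Neither Lions' existence theorem nor the Aubin--Lions lemma is used, no bound is needed on the minimizing sequence of states, and no limit is taken in the equation.
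\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{warms} of passive particles, such as magnetic micro-robots, are moved by external fields that act on all the particles at once. It is then natural to control their density. Sinigaglia, Manzoni and Braghin \cite{SMB} describe this density by a Kolmogorov forward equation on the unit square, whose velocity field is produced by bounded actuators on the four sides. They pose an Optimal Control Problem (OCP) that weighs the final distance from a target against the actuation effort. Their main theoretical result is that, for square-integrable data, the OCP has a solution.

The difficulty lies in the product of velocity and density. A minimizing sequence of controls is only weakly compact, and weak limits do not commute with products. The usual remedy is to prove that the corresponding states are strongly compact, and then to identify their limit.

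In this paper, we regard the advective flux as a source in the heat equation, which a cosine series solves explicitly. Each state can then be compared directly with the state of the limit control. The only product left to examine is that of a weakly convergent sequence with a \emph{fixed} function.

\subsection{Literature survey on existence of optimal velocity fields}

The proof in \cite{SMB} builds on that of Fleig and Guglielmi \cite{FG} for Dirichlet boundary conditions. A no-flux problem is studied in \cite{RABK}, and divergence-free velocities in \cite{GSYY}. The most concise argument that we know for no-flux conditions is that of Aronna and Tr\"oltzsch \cite{AT}, written for controls that depend on time only. It has the same ingredients as \cite{SMB}: Lions' existence theorem \cite{LM}, energy estimates, the Aubin--Lions lemma \cite{Simon}, and a passage to the limit in the weak formulation. Recent work on Fokker--Planck control still follows this variational route \cite{PR}.

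Our method comes from a different line of work. Ball, Marsden and Slemrod \cite[Thm.~3.6]{BMS} consider $\dot y=Ay+u(t)By$, with a scalar control $u$ and a bounded operator $B$. They subtract two Duhamel formulas to show that weak convergence of controls gives uniform convergence of states. Existence of optimal controls for such systems follows; see, e.g., \cite{ED}. Dirr \cite{Dirr} recasts their argument in terms of contractions that depend on a parameter. We borrow the subtraction from \cite{BMS}, the fixed point viewpoint from \cite{Dirr}, and the exponentially weighted norm from Bielecki \cite{Bielecki}. Duhamel formulas for the controlled Fokker--Planck equation also appear in \cite{HJS}, in a study of stability.

The theorem of \cite{BMS} does not apply to the swarm, for two reasons: the advection operator is unbounded on $L^2$, and the controls may oscillate in space as well as in time. Our observation is that a single elementary estimate removes both obstacles.

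\subsection{Main contributions and paper organization}

The existence theorem is that of \cite{SMB}, with the same hypotheses and conclusion. Our contribution is its proof, which has three steps:
\begin{enumerate}
\item the inequalities of Cauchy--Schwarz and Bessel bound the modes of index $k\ge N$ in the response of the heat equation to a flux;
\item for $N=0$, this bound makes the state equation a contraction, uniformly over the admissible controls;
\item for $N\to\infty$, it makes the control-to-state map weak-to-strong continuous on the admissible set, so that the cost attains its minimum.
\end{enumerate}
Besides basic facts on Hilbert and Sobolev spaces, we use only the completeness of the cosine system and Banach's fixed point theorem.

Section~\ref{sec:state} treats the state equation. Section~\ref{sec:ocp} proves the existence theorem and compares the proof with the variational one, and Section~\ref{sec:end} concludes. The Appendix contains the two proofs deferred from Section~\ref{sec:state}.

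\section{Density dynamics: a fixed point problem}
\label{sec:state}

In this section we recall the model of \cite{SMB} and rewrite it as a fixed point equation. Throughout, $T>0$, $\mu>0$, $c\in\mathbb{R}$, $0\le u_{\max}<\infty$ and $q_0\in L^2(\Omega)$ are given, where $\Omega=(0,1)^2$. We set $Q=\Omega\times(0,T)$ and $\Sigma=(0,1)\times(0,T)$. The symbols $(\cdot,\cdot)$ and $\norm{\cdot}$ refer to $L^2(\Omega)$ or $L^2(\Omega)^2$.

A control $\bu=(u_1,\dots,u_4)$ lists the intensities of the actuators along the four sides. The admissible set is
\begin{equation*}
\Uad=\{\bu\in L^2(\Sigma)^4:\ 0\le u_i\le u_{\max}\ \text{a.e., for all } i\},
\end{equation*}
and the velocity field generated by $\bu$ is
\begin{equation*}
\bv_{\bu}(\mathbf{x},t)=
\begin{bmatrix}
u_4(x_2,t)e^{-cx_1}-u_2(x_2,t)e^{-c(1-x_1)}\\
u_1(x_1,t)e^{-cx_2}-u_3(x_1,t)e^{-c(1-x_2)}
\end{bmatrix}.
\end{equation*}
We need only two features of this formula. The map $\bu\mapsto\bv_{\bu}$ is linear and bounded from $L^2(\Sigma)^4$ to $L^2(Q)^2$. Moreover, there is $M>0$ such that $|\bv_{\bu}|\le M$ a.e.\ in $Q$ for all $\bu\in\Uad$.

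\begin{remark}[Control space]
In \cite{SMB} the box constraints are imposed in $L^2(0,T;L^\infty(0,1))$, which is used there as the dual of $L^2(0,T;L^1(0,1))$. Its elements are thus the measurable functions on $\Sigma$ with finite mixed norm, and the admissible set is exactly the set $\Uad$ above.
\end{remark}

The density $q$ evolves according to
\begin{equation*}
\begin{aligned}
\partial_t q+\nabla\cdot(-\mu\nabla q+q\,\bv_{\bu})&=0 &&\text{in } Q,\\
(-\mu\nabla q+q\,\bv_{\bu})\cdot\mathbf{n}&=0 &&\text{on }\partial\Omega\times(0,T),
\end{aligned}
\end{equation*}
starting from $q_0$. As in \cite{SMB}, solutions are sought in
\begin{equation*}
Y=\{y\in L^2(0,T;H^1(\Omega)):\ \dot y\in L^2(0,T;H^1(\Omega)^*)\},
\end{equation*}
whose elements are absolutely continuous with values in $H^1(\Omega)^*$. The state problem asks for $q\in Y$ such that, for a.e.\ $t$ and all $\phi\in H^1(\Omega)$,
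\begin{equation}
\label{state}
\langle\dot q,\phi\rangle+\mu(\nabla q,\nabla\phi)=(q\,\bv_{\bu},\nabla\phi),\qquad q(0)=q_0 .
\end{equation}
Replacing $q\,\bv_{\bu}$ by a prescribed flux $\ff\in L^2(Q)^2$ gives the heat equation
\begin{equation}
\label{heat}
\langle\dot y,\phi\rangle+\mu(\nabla y,\nabla\phi)=(\ff,\nabla\phi),\qquad y(0)=q_0 .
\end{equation}

To solve \eqref{heat}, let $w_0,w_1,\dots$ be the orthonormal basis of $L^2(\Omega)$ formed by the normalized products $\cos(\pi i x_1)\cos(\pi j x_2)$, with integers $i,j\ge0$. We order it so that the eigenvalues $\pi^2(i^2+j^2)$ read $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and we note that $\lambda_k\to\infty$. Separation of variables suggests the solution $y=h+K\ff$, where
\begin{equation}
\label{series}
\begin{aligned}
h&=\sum_{k\ge0}h_kw_k, & h_k(t)&=e^{-\mu\lambda_kt}(q_0,w_k),\\
K\ff&=\sum_{k\ge0}z_kw_k, & z_k(t)&=\int_0^t e^{-\mu\lambda_k(t-s)}(\ff(s),\nabla w_k)\,ds .
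\end{aligned}
\end{equation}

We work in the Banach space $X=C([0,T];L^2(\Omega))$, with the equivalent norm
\begin{equation*}
\norm{y}_\gamma=\operatorname*{ess\,sup}_{0<t<T}\,e^{-\gamma t}\norm{y(t)},\qquad \gamma=\frac{2M^2}{\mu},
\end{equation*}
and we use the same notation for fluxes. Let $\Pi_N$ be the orthogonal projection of $L^2(\Omega)$ that keeps the modes $k\ge N$, so that $\Pi_0$ is the identity.

\begin{lemma}[Estimate on the response to a flux]
\label{lem}
For every $\ff\in L^2(Q)^2$, the series \eqref{series} converge in $X$, and $h+K\ff$ is the unique solution of \eqref{heat} in $Y$. If $\norm{\ff}_\gamma<\infty$, then for every $N\ge0$
\begin{equation}
\label{key}
\norm{\Pi_NK\ff}_\gamma\le\frac{\norm{\ff}_\gamma}{\sqrt{4M^2+\mu^2\lambda_N}} .
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:lem}. Taking $N=0$ and $\ff=y\,\bv_{\bu}$ in \eqref{key}, we find
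\begin{equation}
\label{contr}
\norm{K(y\,\bv_{\bu})}_\gamma\le\tfrac12\norm{y}_\gamma\qquad\forall y\in X,\ \forall\bu\in\Uad .
\end{equation}
This settles the state problem.

\begin{theorem}[Unique solvability of the state problem]
\label{thm:state}
For every $\bu\in\Uad$, problem \eqref{state} has exactly one solution $q=\Xi(\bu)$ in $Y$. It belongs to $X$ and satisfies
\begin{equation}
\label{fixed}
q=h+K(q\,\bv_{\bu}).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:state}.

\section{The optimal control problem}
\label{sec:ocp}

Given a target $q_T\in L^2(\Omega)$ and a weight $\alpha\ge0$, the OCP of \cite{SMB} is to minimize
\begin{equation}
\label{cost}
J(\bu)=\frac12\norm{\Xi(\bu)(T)-q_T}^2+\frac{\alpha}{2}\norm{\bu}_{L^2(\Sigma)^4}^2
\end{equation}
over $\bu\in\Uad$.

\subsection{Analysis of the Optimal Control Problem}

We first show that $\Xi$ turns weak convergence into strong convergence. The existence of a minimizer is an immediate consequence.

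\begin{theorem}[Continuity of the control-to-state map]
\label{thm:cont}
Let $\bu_n,\bar\bu\in\Uad$, with $\bu_n\rightharpoonup\bar\bu$ weakly in $L^2(\Sigma)^4$. Then $\Xi(\bu_n)\to\Xi(\bar\bu)$ in $C([0,T];L^2(\Omega))$.
\end{theorem}

\begin{IEEEproof}
Let $q_n,\bar q$ be the states and $\bv_n,\bar\bv$ the velocity fields of $\bu_n,\bar\bu$. Put $\ff_n=\bar q\,(\bv_n-\bar\bv)$, so that $\norm{\ff_n}_\gamma\le2M\norm{\bar q}_\gamma$. Subtracting the two instances of \eqref{fixed} gives
\begin{equation*}
q_n-\bar q=K\big((q_n-\bar q)\,\bv_n\big)+K\ff_n ,
\end{equation*}
and therefore, by \eqref{contr},
\begin{equation}
\label{compare}
\norm{q_n-\bar q}_\gamma\le2\norm{K\ff_n}_\gamma .
\end{equation}
The states $q_n$ no longer appear on the right-hand side.

Fix $k$. The $k$-th coefficient of $K\ff_n$ is
\begin{equation*}
z_{n,k}(t)=\int_0^t\big(\bv_n(s)-\bar\bv(s),\;e^{-\mu\lambda_k(t-s)}\bar q(s)\nabla w_k\big)\,ds .
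\end{equation*}
It tends to zero for each $t$, because $\bv_n\rightharpoonup\bar\bv$ in $L^2(Q)^2$ and the second factor is a fixed square-integrable function. The functions $(\ff_n,\nabla w_k)$ are bounded in $L^\infty(0,T)$ uniformly in $n$. Hence so are $z_{n,k}$ and $\dot z_{n,k}=(\ff_n,\nabla w_k)-\mu\lambda_kz_{n,k}$. Having a common Lipschitz constant, the $z_{n,k}$ tend to zero uniformly on $[0,T]$.

Thus, for each $N\ge1$, the first $N$ modes of $K\ff_n$ tend to zero in $X$. The remaining ones are bounded by \eqref{key}, whence
\begin{equation*}
\limsup_{n\to\infty}\norm{K\ff_n}_\gamma\le\frac{2M\norm{\bar q}_\gamma}{\mu\sqrt{\lambda_N}} .
\end{equation*}
We let $N\to\infty$ and conclude by \eqref{compare}.
\end{IEEEproof}

\begin{theorem}[Existence of an optimal control \cite{SMB}]
\label{thm:main}
For all $q_0,q_T\in L^2(\Omega)$ and $\alpha\ge0$, there is a control $\bar\bu\in\Uad$, with state $\bar q=\Xi(\bar\bu)\in Y$, such that $J(\bar\bu)\le J(\bu)$ for every $\bu\in\Uad$.
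\end{theorem}

\begin{IEEEproof}
The set $\Uad$ is nonempty, bounded, closed and convex in the Hilbert space $L^2(\Sigma)^4$. A minimizing sequence therefore has a subsequence $\bu_n$ that converges weakly to some $\bar\bu\in\Uad$. Along it, the first term of \eqref{cost} converges to its value at $\bar\bu$, by Theorem~\ref{thm:cont}. The second term is weakly lower semicontinuous, like the norm. Hence $J(\bar\bu)\le\liminf_n J(\bu_n)=\inf_{\Uad}J$.
\end{IEEEproof}

\begin{remark}[Reachable densities]
By the same weak compactness of $\Uad$ and Theorem~\ref{thm:cont}, the set $\{\Xi(\bu)(T):\bu\in\Uad\}$ of final densities is compact in $L^2(\Omega)$. The proof of Theorem~\ref{thm:main} also applies unchanged if the tracking term is replaced by any nonnegative continuous functional on $X$, convex or not.
\end{remark}

\subsection{Comparison between the variational and fixed point proofs}

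Table~\ref{tab} lists the steps of the variational proof, in the concise form of \cite{AT}, next to what replaces them here. Two steps disappear because of \eqref{compare}: the limit state is known from the start, and only this one state enters the estimates. The other three no longer call on the general theory of parabolic equations.

\begin{table}[t]
\caption{Ingredients of the two proofs.}
\label{tab}
\centering
\begin{tabular}{|p{2.1cm}|p{2.8cm}|p{2.4cm}|}
\hline
Step & Variational proof & Present proof\\
\hline
Existence of the state & G\aa rding inequality, Lions' theorem & Lemma~\ref{lem} with $N=0$, Banach's theorem\\
\hline
Bounds on $q_n$, $\nabla q_n$ and $\dot q_n$ & Energy identity, Gronwall's lemma & Not needed\\
\hline
Convergence of $q_n$ & Weak compactness in $Y$, Aubin--Lions lemma & \eqref{compare}, Lemma~\ref{lem} with $N\to\infty$\\
\hline
Identification of the limit & Passage to the limit in the weak form & Not needed\\
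\hline
Terminal cost & Embedding $Y\subset X$, convexity & Continuity on $X$\\
\hline
\end{tabular}
\end{table}

Compactness in space now enters only through $\lambda_N\to\infty$. Separating low from high modes is the classical device behind the Fourier proof of Rellich's theorem. Here it is applied to the explicit functions $K\ff_n$, and the bound it requires is the one that already solved the state equation.

Two delicate points in the arXiv version of \cite{SMB} are also avoided. The bound in $Y$ given there involves the reciprocal of a coercivity constant that depends on the control and vanishes for $\bu=\mathbf{0}$. In addition, the terminal cost is treated as continuous on $L^2(0,T;H^1(\Omega))$, whereas it needs the topology of $Y$ or $X$. Both points can be repaired within the variational proof, and neither arises in ours.

\section{Conclusions}
\label{sec:end}

We have derived the existence of an optimal boundary actuation, under the hypotheses of \cite{SMB}, from the single estimate \eqref{key}. The argument also constructs the state, and shows that the densities of a weakly convergent minimizing sequence converge in $L^2(\Omega)$ uniformly in time. It applies to any other actuator model in which $\bu\mapsto\bv_{\bu}$ is linear and bounded in $L^2$ and the admissible velocities are uniformly bounded. It does rely on a fixed eigenbasis of the diffusion operator, so the variational method remains the natural one for general diffusion coefficients that vary in space and time.

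\appendices

\section{Proof of Lemma \ref{lem}}
\label{app:lem}

Since $-\Delta w_k=\lambda_kw_k$ and the normal derivative of $w_k$ vanishes on $\partial\Omega$, integration by parts gives
\begin{equation}
\label{green}
(\nabla\phi,\nabla w_k)=\lambda_k(\phi,w_k)\qquad\forall\phi\in H^1(\Omega).
\end{equation}
This has two consequences. First, the fields $\nabla w_k/\sqrt{\lambda_k}$, $k\ge1$, are orthonormal in $L^2(\Omega)^2$. Second, the $w_k$ span a dense subspace of $H^1(\Omega)$: a function $\phi$ orthogonal to all of them in $H^1(\Omega)$ has $(1+\lambda_k)(\phi,w_k)=0$ for every $k$, so $\phi=0$.

\subsubsection{Proof of Estimate \eqref{key}}
Put $a_0=0$ and $a_k(s)=(\ff(s),\nabla w_k)/\sqrt{\lambda_k}$ for $k\ge1$. Bessel's inequality gives $\sum_ka_k(s)^2\le\norm{\ff(s)}^2$. Since $\lambda_k\int_0^te^{-\mu\lambda_k(t-s)}ds\le1/\mu$, the Cauchy--Schwarz inequality applied to \eqref{series} gives
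\begin{equation}
\label{mode}
z_k(t)^2\le\frac1\mu\int_0^te^{-\mu\lambda_k(t-s)}a_k(s)^2\,ds .
\end{equation}
If $\norm{\ff}_\gamma<\infty$, we sum over $k\ge N$ and use $\lambda_k\ge\lambda_N$:
\begin{equation*}
\begin{aligned}
\sum_{k\ge N}z_k(t)^2
&\le\frac{\norm{\ff}_\gamma^2}{\mu}\int_0^te^{-\mu\lambda_N(t-s)}e^{2\gamma s}\,ds\\
&\le\frac{e^{2\gamma t}\,\norm{\ff}_\gamma^2}{2\gamma\mu+\mu^2\lambda_N}.
\end{aligned}
\end{equation*}
As $2\gamma\mu=4M^2$, this is \eqref{key}.

\subsubsection{Convergence of the series}
Let $\ff\in L^2(Q)^2$. From \eqref{mode}, Fubini's theorem and the formula for $h_k$ we read
\begin{equation*}
\begin{aligned}
\max_{[0,T]}z_k^2&\le\frac1\mu\int_0^Ta_k^2\,dt, &
\lambda_k\int_0^Tz_k^2\,dt&\le\frac1{\mu^2}\int_0^Ta_k^2\,dt,\\
\max_{[0,T]}h_k^2&\le(q_0,w_k)^2, &
\lambda_k\int_0^Th_k^2\,dt&\le\frac{(q_0,w_k)^2}{2\mu}.
\end{aligned}
\end{equation*}
All four right-hand sides are summable in $k$. By the orthogonality of the $w_k$ and of their gradients, both series in \eqref{series} converge in $X$ and in $L^2(0,T;H^1(\Omega))$.

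\subsubsection{Existence and uniqueness}
If $y\in Y$ solves \eqref{heat}, then by \eqref{green} its coefficients $y_k=\langle y,w_k\rangle$ satisfy
\begin{equation}
\label{ode}
\dot y_k+\mu\lambda_ky_k=(\ff,\nabla w_k),\qquad y_k(0)=(q_0,w_k).
\end{equation}
The only absolutely continuous solution of \eqref{ode} is $h_k+z_k$, so $y=h+K\ff$.

Conversely, let $y=h+K\ff$. By \eqref{ode} and \eqref{green}, the identity
\begin{equation*}
(y(t),\phi)=(q_0,\phi)+\int_0^t(\ff-\mu\nabla y,\nabla\phi)\,ds,\qquad 0\le t\le T,
\end{equation*}
holds for $\phi=w_k$, and hence by density for all $\phi\in H^1(\Omega)$. Because $\ff-\mu\nabla y\in L^2(Q)^2$, it says that $\dot y\in L^2(0,T;H^1(\Omega)^*)$ and that $y$ solves \eqref{heat}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:state}}
\label{app:state}

If $q$ belongs to $X$ or to $Y$, then $q\,\bv_{\bu}\in L^2(Q)^2$. By Lemma~\ref{lem} with $\ff=q\,\bv_{\bu}$, the solutions of \eqref{state} in $Y$ are therefore exactly the solutions of \eqref{fixed} in $X$. The affine map $y\mapsto h+K(y\,\bv_{\bu})$ sends $X$ into itself, and it is a contraction by \eqref{contr}. By Banach's theorem it has exactly one fixed point. \hfill$\blacksquare$

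\end{document}
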